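\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\bu}{{\bf u}}
\newcommand{\br}{{\bf r}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bh}{{\bf h}}
\newcommand{\be}{{\bf e}}
\newcommand{\bb}{{\bf b}}
\newcommand{\Rea}{\mathop{\rm Re}}

\title{Convergence of the Sakurai--Sugiura method with a random left vector and an overestimated number of eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sakurai--Sugiura method computes the eigenvalues of a matrix pencil inside a circle from $q$ linear solves and a Hankel pencil of order $k$. Classical theory gives fast convergence when $k$ equals the unknown number of eigenvalues. For larger $k$ the method can fail, even for a normal matrix. In this work, we prove that a complex Gaussian left vector removes this difficulty. We assume exact arithmetic, a regular pencil, the trapezoidal rule on the unit circle, and linear independence of the first $k+1$ moment vectors. Let the circle $|z|=R>1$ avoid the spectrum and enclose $s$ eigenvalues. For each $k$ with $s\le k\le q/2$ and $q$ large enough, with probability at least $1-\eta$, an eigenvalue in the open unit disk that occurs in the starting vector with index $m$ is approximated by exactly $m$ Ritz values, with error at most $({\rm poly}(q/\eta)R^{-q})^{1/m}$. The constants depend on the resolvent on $|z|=R$, the enclosed eigenvalues and the relevant component of the starting vector, but not on $k$ or the matrix size. For $m=1$ an eigenvector is obtained at the same rate. Ritz values in the unit disk that stay away from the eigenvalues have exponentially small weights. The analysis also covers other nodes and the two-sided Lanczos method.
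\end{abstract}

\section{Introduction}
Stability analysis, resonance calculations and model reduction all call for the eigenvalues of a large non-Hermitian problem that lie in a prescribed part of the complex plane. Consider
\begin{equation}\label{eq:gep}
A\bx=\lambda B\bx,\qquad A,B\in\mathbb{C}^{n\times n},
\end{equation}
where $\det(zB-A)$ is not identically zero. After a shift and a scaling, we take the region of interest to be the interior of the unit circle $\Gamma$.

Contour-integral methods, such as the Sakurai--Sugiura (SS) method \cite{SS} and FEAST \cite{Polizzi}, construct a right subspace by quadrature and then extract eigenpairs by projection. The right subspace is well understood \cite{IDS,ISN}. The extraction is harder to analyze. Orthogonal projection can fail for non-Hermitian pencils \cite{YCY}, and Yin \cite{Yin} proposed to span the left subspace by a random matrix. He proved that this is exact when the right subspace is exactly the wanted one. In practice the subspace is inexact and deliberately too large. For that case, the bounds of \cite{IDS,Yin} measure the residual of an exact eigenpair in the projected problem. They involve the norm of a projector, they do not locate the computed eigenvalues, and spurious eigenvalues are removed by a heuristic test. Recently Shao \cite{Shao} proved that a Gaussian left \emph{matrix} does extract a simple eigenpair at the rate at which the right subspace approaches the eigenvector.

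The SS method takes the idea of a random left subspace to its extreme. Its whole left subspace is generated by one vector $\br$, and its eigenvalues are computed from only $q$ numbers, the values of $\br^*(zB-A)^{-1}B\by$ at the quadrature nodes. The argument of \cite{Shao} needs independent left vectors and does not apply. The computed eigenvalues are the poles of a rational interpolant with $k$ free poles \cite{AKT,AT}. Once $k$ exceeds the number of enclosed eigenvalues, such interpolants are known to behave erratically; see Section 3. The recent analysis of Shao and Nakatsukasa \cite[Theorem 3.2]{SN} locates the poles of a rational approximation of a probed resolvent, assuming that it is uniformly accurate on the contour and has no surplus poles in the region. They list the reliable removal of spurious poles as a remaining challenge for their method.

In this work, we prove that a complex Gaussian $\br$ makes it safe to overestimate the order. Use the $q$-point trapezoidal rule on $\Gamma$, and let $|z|=R>1$ be any circle that avoids the spectrum and encloses $s$ eigenvalues. Fix any $k$ with $s\le k\le q/2$ for which the first $k+1$ moment vectors are linearly independent. In exact arithmetic, and for $q$ large enough, the following hold.
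\begin{enumerate}
\item Let $\lambda$ be a pole of order $m$ of $(zB-A)^{-1}B\by$ inside $\Gamma$. With probability at least $1-\eta$, it attracts exactly $m$ Ritz values, at distance at most $({\rm poly}(q/\eta)R^{-q})^{1/m}$. If $m=1$, the same $q$ solves give an eigenvector with error ${\rm poly}(q/\eta)R^{-q}$ (Theorem \ref{th:main}).
\item The expected number of Ritz values inside $\Gamma$ is at most $s+O(\log k)$. With probability at least $1-\eta$, each of them is close to an eigenvalue or has an exponentially small weight (Theorem \ref{th:spur}).
\item If the enclosed poles are simple and none lies on $\Gamma$, then with probability at least $1-\eta$ a threshold on the weights returns exactly the poles inside $\Gamma$, each once (Corollary \ref{cor}).
\end{enumerate}
The constants depend on $R$, the resolvent on $|z|=R$, the enclosed poles and the leading Laurent coefficients at them. They do not depend on $n$ or $k$. Nothing else is assumed about the rest of the pencil, which may be defective and may have infinite eigenvalues of any index. The rate $R^{-q}$ is the classical rate for the exactly chosen order, and it cannot be improved. For a badly chosen deterministic $\br$ there may be no convergence at all. To our knowledge, these are the first a priori bounds for the Ritz values of the SS method that are uniform in the order. The same theorem applies to the two-sided Lanczos method.

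The proof has two parts. A deterministic inequality shows that a rational interpolant is accurate wherever a certain auxiliary function $g$ is not small compared with its maximum (Theorem \ref{th:stab}). A probabilistic lemma shows that, for a randomly probed resolvent, $g$ is unlikely to be small at any given point (Lemma \ref{lem:ball}).

Section 2 recalls the SS method, and Section 3 relates it to rational interpolation. Section 4 presents the randomized method and its convergence analysis. Section 5 contains examples.

Vector and matrix norms are Euclidean. For a function $\Phi$, the divided difference at $z_1,\dots,z_q$ is written $\Phi[z_1,\dots,z_q]$, and repeated nodes are allowed. A standard complex Gaussian variable has density $\pi^{-1}e^{-|\xi|^2}$, and a standard complex Gaussian vector has independent entries of this kind.

\section{Introduction to the SS method}
Put $T(z)=(zB-A)^{-1}B$. Away from the eigenvalues,
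\begin{equation}\label{eq:res}
T(z)=T(z')+(z'-z)T(z)T(z').
\end{equation}
Fix a unit vector $\by$ and nodes $z_1,\dots,z_q$ that are not eigenvalues, and let $\omega(z)=\prod_j(z-z_j)$. For a polynomial $p$ define
\[
\bu(p)=(pT\by)[z_1,\dots,z_q],\qquad \bu_i=\bu(z^i).
\]
For distinct nodes,
\begin{equation}\label{eq:quad}
\bu(p)=\sum_{j=1}^q\frac{p(z_j)}{\omega'(z_j)}\,T(z_j)\by .
\end{equation}
The standard choice is $\omega(z)=z^q-1$. Then $1/\omega'(z_j)=z_j/q$, and the \emph{moment vector} $\bu_i$ is the trapezoidal approximation of $\frac1{2\pi\sqrt{-1}}\oint_\Gamma z^iT(z)\by\,dz$. In particular, $\bu_0$ is the filtered vector of FEAST. Since divided differences annihilate polynomials of degree below $q-1$, we have $A\bu_i=B\bu_{i+1}$ for $i\le q-2$.

Given a left vector $\br$ and an order $1\le k\le q/2$, the SS method forms
\[
\mu_i=\br^*\bu_i,\qquad H=(\mu_{i+j})_{i,j=0}^{k-1},\qquad H^<=(\mu_{i+j+1})_{i,j=0}^{k-1}.
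\]
The \emph{Ritz values} are the zeros of
\[
\varphi(z)=\det(zH-H^<)=\det\begin{bmatrix}\mu_0&\mu_1&\cdots&\mu_k\\ \vdots&\vdots&&\vdots\\ \mu_{k-1}&\mu_k&\cdots&\mu_{2k-1}\\ 1&z&\cdots&z^k\end{bmatrix}.
\]
The second determinant shows that
\begin{equation}\label{eq:orth}
\br^*\bu(\varphi p)=0\qquad\mbox{whenever }\deg p<k.
\end{equation}
For $B=I$ this is oblique projection with right subspace ${\rm span}\{\bu_0,\dots,\bu_{k-1}\}$ and left subspace ${\rm span}\{\br,A^*\br,\dots,(A^*)^{k-1}\br\}$.

The method can only see the poles of $T(z)\by$. By the Weierstrass canonical form, each pole is an eigenvalue of (\ref{eq:gep}). For almost every $\by$, every finite eigenvalue is a pole, and its order is the size of the largest associated Jordan block. If $\lambda$ is a pole of order $m$, then
\[
\bx_\lambda=\lim_{z\to\lambda}(z-\lambda)^mT(z)\by
\]
is an eigenvector.

\section{The SS method as rational interpolation}
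Let $f(z)=\br^*T(z)\by$, and let $\psi$ be the polynomial of degree below $q$ that interpolates $\varphi f$ at the nodes. Define
\begin{equation}\label{eq:defs}
v=\frac{\varphi f-\psi}{\omega},\qquad g=\varphi v,\qquad \bh(z)=(\varphi^2T\by)[z_1,\dots,z_q,z].
\end{equation}
The rational functions $v$, $g$ and $\bh$ have poles only where $T\by$ does, and of no higher order. The interpolation error is
\begin{equation}\label{eq:err}
f-\frac{\psi}{\varphi}=\frac{\omega v^2}{g}.
\end{equation}
Part (i) of the next lemma is the known equivalence with rational interpolation \cite{AKT}. Part (iv) is a form of the familiar stationarity of two-sided projections.

\begin{lemma}\label{lem:id}
Let $z$ not be an eigenvalue.

{\rm (i)} $\deg\psi\le q-1-k$.

{\rm (ii)} $g(z)=\br^*\bh(z)$.

{\rm (iii)} If $\deg p\le q$ and $p_q$ is the coefficient of degree $q$ in $p$, then
\begin{equation}\label{eq:dd}
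(pT\by)[z_1,\dots,z_q,z]=T(z)\big(p_q\by-\bu(p)\big).
\end{equation}
Hence $\bh(z)$ lies in a subspace ${\cal K}(z)$ of dimension at most $2k+1$ that does not depend on $\br$. Moreover, for any $z'$ that is not an eigenvalue,
\begin{equation}\label{eq:move}
\bh(z)=\big(I+(z'-z)T(z)\big)\bh(z').
\end{equation}

{\rm (iv)} Replace $\br^*$ by $\br^*+\xi\be^*$, and let a dot denote the derivative in $\xi$ at $0$. Then $\varphi(z)\dot v(z)-\dot\varphi(z)v(z)=\be^*\bh(z)$.
\end{lemma}

\begin{proof}
By (\ref{eq:orth}), $(\psi p)[z_1,\dots,z_q]=0$ for $\deg p<k$. If $\psi$ had degree $j\ge q-k$, the choice $p=z^{q-1-j}$ would make this divided difference equal to the leading coefficient of $\psi$. This proves (i).

We use the following fact. If $\Phi=p+\omega\Psi$, where $\deg p<q$ and $\Psi$ is analytic at the nodes, then $\Psi(z)=\Phi[z_1,\dots,z_q,z]$. Applied to $\varphi^2f=\varphi\psi+\omega g$, it gives (ii).

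By (\ref{eq:res}), $p(x)T(x)\by=p(x)T(z)\by-(x-z)T(z)p(x)T(x)\by$. Taking the divided difference in $x$ at $z_1,\dots,z_q,z$ gives (\ref{eq:dd}). The right side of (\ref{eq:dd}) is linear in $p$, and $\deg\varphi^2\le2k\le q$. This gives ${\cal K}(z)$, and (\ref{eq:move}) follows from (\ref{eq:res}).

Finally, differentiate $\varphi f-\psi=\omega v$, multiply by $\varphi$, and subtract $\dot\varphi$ times the original identity. The result is
\[
\varphi^2\dot f=(\varphi\dot\psi-\dot\varphi\psi)+\omega(\varphi\dot v-\dot\varphi v).
\]
The first bracket has degree below $q$ by (i), and $\dot f=\be^*T\by$. The fact above gives (iv).
\end{proof}

If $k$ is exactly the number of poles of $f$ in a disk $|z|<R$, the theorem of de Montessus de Ballore and its extension by Saff \cite{Saff} give convergence at the rate $R^{-q}$. For larger $k$ there is no such theorem for general $f$. A fixed surplus of poles can destroy locally uniform convergence along every subsequence \cite{BGS}, and the diagonal Pad\'e approximants of an entire function can diverge at every point except the origin \cite{Wallin}. The positive result closest to ours is due to Gonchar \cite{Gonchar}: diagonal Pad\'e approximants converge in a disk about the expansion point if they are eventually free of poles there. That hypothesis concerns the approximants themselves. We shall allow surplus poles and control their effect.

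\section{A randomized SS method}
We first state the method and the assumptions. We then prove the deterministic inequality, the convergence theorem, and the results on spurious eigenvalues.

\subsection{The derivation of our method}
We take $\br$ to be Gaussian and apply no rank truncation to $H$. To a simple Ritz value $\theta$ we attach the \emph{weight} $c_\theta=\psi(\theta)/\varphi'(\theta)$, which is the residue of $\psi/\varphi$. The usual SS eigenvector is $\bu(\varphi_\theta)$, where $\varphi_\theta(z)=\varphi(z)/(z-\theta)$. Lemma \ref{lem:id} gives information about $\varphi^2$ rather than $\varphi$, so we use $\bu(\varphi_\theta^2)$ instead. This needs no further solves. Squaring a Lanczos polynomial is an idea of Sonneveld \cite{Sonneveld}.

\begin{algorithm}\label{alg}
Input $A$, $B$, a unit vector $\by$, distinct nodes $z_1,\dots,z_q$, an order $k\le q/2$, and a threshold {\tt tol}. The function ``{\sc RSS}'' outputs approximate eigenpairs of {\rm (\ref{eq:gep})} inside $\Gamma$.
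\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\> Function $[\Theta,\widehat X]=\textsc{RSS}(A,B,\by,z_1,\dots,z_q,k,{\tt tol})$\\
\>1.\> Solve $(z_jB-A)\bx_j=B\by$ for $j=1,\dots,q$.\\
\>2.\> Draw a standard complex Gaussian vector $\br$, and form $H$ and $H^<$.\\
\>3.\> Compute the Ritz values $\theta$ inside $\Gamma$ and their weights $c_\theta$.\\
\>4.\> For each $\theta$ with $|c_\theta|\ge{\tt tol}$, append $\theta$ to $\Theta$ and $\hat\bx=\bu(\varphi_\theta^2)$ to $\widehat X$.
\end{tabbing}

The analysis uses a radius $R$, which the algorithm does not need to know. Let $\chi$ be the monic polynomial of least degree for which $\chi T\by$ is analytic in $|z|\le R$. From now on $s=\deg\chi$. This is at most the number of eigenvalues in $|z|\le R$, counted with multiplicity. Put
\[
K=\max_{|z|=R}\|T(z)\|,\qquad \kappa=1+2RK,\qquad X=\max_{|z|=R}|\chi(z)|,\qquad \rho=\frac{qR}{q+1}.
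\]
We make the following assumptions.
\begin{itemize}
\item[(A1)] No eigenvalue lies on $|z|=R$ or at a node, $1\le k\le q/2$, and $\br$ is a standard complex Gaussian vector.
\item[(A2)] The vectors $\bu_0,\dots,\bu_k$ are linearly independent.
\item[(A3)] The nodes satisfy $|z_j|\le\frac{q-1}{q+1}R$, and $\Rea\big(z\omega'(z)/\omega(z)\big)\ge q-k+s-\frac12$ on $|z|=\rho$.
\end{itemize}
If (A2) fails, the relation $A\bu_i=B\bu_{i+1}$ shows that the moment vectors before the first dependent one span an exact deflating subspace. The rate of convergence will be expressed by
\[
b(z)=\prod_{j=1}^q\frac{\rho\,|z-z_j|}{|\rho^2-\bar z_jz|},\qquad |z|\le\rho .
\]

\begin{lemma}\label{lem:nodes}
Assumption {\rm (A3)} holds in each of the following cases.

{\rm (a)} $\omega=z^q-1$, $R^q\ge6q$ and $k\ge s$. Then $b(z)\le8R^{-q}$ for $|z|\le1$.

{\rm (b)} $\omega=z^q$ and $k\ge s$. Then $b(z)\le e(|z|/R)^q$.

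{\rm (c)} All $|z_j|\le1$, $R\ge\frac{q+1}{q-1}$ and $k\ge s+\frac q{\rho+1}$. Then $b(z)\le\big(\frac{2\rho}{\rho^2+1}\big)^q$ for $|z|\le1$.
\end{lemma}

\begin{proof}
Note that $\rho^q\ge R^q/e$. In (a), $(\frac{q+1}{q-1})^q\le9<R^q$, and on $|z|=\rho$ we have $\Rea(z\omega'/\omega)\ge q-q/(\rho^q+1)\ge q-\frac12$. For $|z|\le1$,
\[
b(z)=\frac{\rho^q|z^q-1|}{|\rho^{2q}-z^q|}\le\frac2{\rho^q-1}\le8R^{-q}.
\]
Case (b) is immediate. In (c), $\Rea\frac z{z-z_j}\ge\frac\rho{\rho+1}$ on $|z|=\rho$, and each factor of $b$ is at most $2\rho/(\rho^2+1)$ on the unit disk.
\end{proof}

Case (c) allows the Gauss--Legendre nodes used in \cite{Yin}, provided that the weights are those in (\ref{eq:quad}).

\begin{lemma}\label{lem:nondeg}
Assume {\rm (A1)} and {\rm (A2)}, and let $z_0$ not be an eigenvalue. Then $\varphi(z_0)$ and $v(z_0)$ are polynomials in the entries of $\br^*$, of degrees $k$ and $k+1$, and both are almost surely nonzero.
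\end{lemma}

\begin{proof}
Put $M=T(z_0)$ and $t=z_0-z$. By (\ref{eq:dd}), $v(z_0)=-\br^*M\bu(\varphi)$, which gives the degrees. By (\ref{eq:res}), $\bu(p)=M\bu(tp)$ for $\deg p\le q-2$. With $\bb=\bu(t^{2k-1})$ we therefore have
\[
\bu(t^i)=M^{2k-1-i}\bb,\qquad 0\le i\le2k-1 .
\]
By (A2), the vectors $\bb,M\bb,\dots,M^k\bb$ are independent.

For $l\in\{k,k+1\}$ let $D_l=\det(\br^*M^{i+j}\bb)_{i,j=0}^{l-1}$. The minimal polynomial of $\bb$ with respect to $M$ has a monic divisor $p_0$ of degree $l$. Choose $\br$ so that $\br^*p(M)\bb$ is the coefficient of degree $l-1$ in $p\bmod p_0$. The matrix defining $D_l$ is then anti-triangular with unit anti-diagonal. So $D_l$ is not the zero polynomial, and $D_kD_{k+1}\ne0$ almost surely.

Changing from the basis $z^i$ to the basis $t^i$ gives $\varphi(z_0)=\det(\br^*\bu(t^{1+i+j}))=D_k$. Write $\varphi=\sum_{i=0}^k\alpha_it^i$. If $v(z_0)=0$, then together with (\ref{eq:orth}) we get $\sum_i\alpha_i\br^*M^{2k-i-j}\bb=0$ for $j=0,\dots,k$. This is impossible when $D_kD_{k+1}\neq0$.
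\end{proof}

We measure $g$ against the random scale $a=\|\bh(R)\|$, which is almost surely positive by Lemma \ref{lem:nondeg}. By (\ref{eq:move}),
\begin{equation}\label{eq:flat}
\|\bh(z)\|\le\kappa a\quad\mbox{for }|z|=R,\qquad a\le\kappa\|\bh(z)\|\quad\mbox{for }|z|\le R,
\end{equation}
where eigenvalues are excluded. The next lemma transfers these bounds to $g=\br^*\bh$. The difficulty is that $\bh$ depends on $\br$. We overcome it by conditioning on all but one Gaussian coordinate, as in the theory of random operators \cite{AM}.

\begin{lemma}\label{lem:ball}
Assume {\rm (A1)} and {\rm (A2)}, and put $d=2k+1$. Then
\begin{equation}\label{eq:upper}
\mathbb{E}\,|g(z)/a|^2\le d\kappa^2\qquad\mbox{for }|z|=R.
\end{equation}
If $|z|\le R$ and $z$ is not an eigenvalue, then for every $\gamma>0$,
\begin{equation}\label{eq:lower}
\mathbb{P}\big(|g(z)|<\gamma a\big)\le d^5\kappa^2\gamma^2 .
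\end{equation}
\end{lemma}

\begin{proof}
Let $\{\be_i\}$ be an orthonormal basis of ${\cal K}(R)$. By (\ref{eq:move}) and the Cauchy--Schwarz inequality,
\[
|g(z)|^2\le a^2\sum_i\big|\br^*\big(I+(R-z)T(z)\big)\be_i\big|^2 .
\]
Each of the at most $d$ terms has expectation at most $\kappa^2$. This proves (\ref{eq:upper}).

Now let $\{\be_i\}$ be an orthonormal basis of ${\cal K}(z)$. If $|g(z)|<\gamma a$, then (\ref{eq:flat}) shows that some $\be=\be_i$ satisfies
\begin{equation}\label{eq:large}
|\be^*\bh(z)/g(z)|>1/(\kappa\gamma\sqrt d).
\end{equation}
For this fixed vector write $\br^*=\br_\perp^*+\xi\be^*$, where $\br_\perp\perp\be$ and $\xi$ is a standard complex Gaussian variable independent of $\br_\perp$. Given $\br_\perp$, the quantities $v(z)$ and $\varphi(z)$ are almost surely nonzero polynomials in $\xi$, with at most $d$ roots $\xi_j$ in total. By Lemma \ref{lem:id}(iv),
\[
\frac{\be^*\bh(z)}{g(z)}=\frac{\dot v(z)}{v(z)}-\frac{\dot\varphi(z)}{\varphi(z)}=\sum_j\frac{\pm1}{\xi-\xi_j}.
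\]
So (\ref{eq:large}) forces $|\xi-\xi_j|<d^{3/2}\kappa\gamma$ for some $j$. The density of $\xi$ is at most $1/\pi$, so this has probability at most $d^4\kappa^2\gamma^2$. Summing over the basis gives (\ref{eq:lower}).
\end{proof}

\subsection{An inequality for rational interpolation}
In view of (\ref{eq:err}), it remains to bound $\omega v^2$. The following theorem does so for any analytic function, and involves no randomness. Its proof combines reflection in a circle with the boundary form of the maximum principle that underlies Jack's lemma \cite{Jack}.

\begin{theorem}\label{th:stab}
Let $0<\delta\le\rho$, let $F$ and $V$ be analytic on the closed disk $|z|\le\rho+\delta$, and let $\|\cdot\|_\infty$ be the maximum norm on that disk. Let $\omega$ have degree $q$ and all its zeros in $|z|\le\rho-\delta$. Suppose that
\[
F\varphi-\Pi=\omega V
\]
for polynomials $\varphi\ne0$ and $\Pi$ of degrees at most $k$ and $N$, and that $\Rea(z\omega'/\omega)\ge N+\Lambda$ on $|z|=\rho$, where $\Lambda>0$. Then, with $G=\varphi V$,
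\[
|\omega(z)V(z)^2|\le\Big(1+\frac{\rho\,(q+4k+2)}{\delta\Lambda}\Big)\|F\|_\infty\|G\|_\infty\,b(z)\qquad\mbox{for }|z|\le\rho .
\]
\end{theorem}

\begin{proof}
We have $\omega V^2=FG-\Pi V$, so we first bound $\Pi V$ on $|z|=\rho$. Assume that it is not identically zero, and let $\zeta$ be a point of this circle where $|\Pi V|$ is largest. The polynomial
\[
\Pi^\#(z)=(z/\rho)^N\,\overline{\Pi(\rho^2/\bar z)}
\]
has the same modulus as $\Pi$ on the circle. By the maximum principle for $\Pi^\#V$, the function
\[
x\mapsto|\Pi^\#(x\zeta)V(x\zeta)|=x^N|\Pi(\zeta/x)|\,|V(x\zeta)|,\qquad 0<x\le1,
\]
is largest at $x=1$. Its logarithmic derivative there is nonnegative, that is,
\[
N-\Rea\frac{\zeta\Pi'(\zeta)}{\Pi(\zeta)}+\Rea\frac{\zeta V'(\zeta)}{V(\zeta)}\ge0 .
\]
Adding the hypothesis on $\omega$ gives $\Rea\,\zeta(\omega'/\omega+V'/V-\Pi'/\Pi)\ge\Lambda$ at $\zeta$. Hence, at $\zeta$,
\begin{equation}\label{eq:wr}
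\Lambda|\Pi V|\le\rho\,\Big|\frac{\omega'}{\omega}\Pi V+\Pi V'-\Pi'V\Big| .
\end{equation}
Substitute $\Pi=F\varphi-\omega V$ on the right. The terms that are quadratic in $V$ cancel, and we obtain
\[
\frac{\omega'}{\omega}\Pi V+\Pi V'-\Pi'V=F\Big(\frac{\omega'}{\omega}G+G'-2\varphi'V\Big)-F'G .
\]
At $\zeta$ we have $|\omega'/\omega|\le q/\delta$, $|F'|\le\|F\|_\infty/\delta$ and $|G'|\le\|G\|_\infty/\delta$.

The remaining term is $\varphi'V=\sum_\theta G/(z-\theta)$, summed over the at most $k$ zeros of $\varphi$. Each summand is analytic on the disk, and is at most $2\|G\|_\infty/\delta$ in modulus at $\zeta$. This is clear if $|\zeta-\theta|\ge\delta/2$. Otherwise it follows from the maximum principle on $|z-\zeta|\le\delta$.

Thus (\ref{eq:wr}) gives $\Lambda|\Pi V|\le(\rho/\delta)(q+4k+2)\|F\|_\infty\|G\|_\infty$ on $|z|=\rho$. This proves the theorem on that circle, where $b=1$. To pass to the interior, divide $\omega V^2$ by the Blaschke product whose modulus is $b$ and apply the maximum principle.
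\end{proof}

\subsection{Convergence analysis}
We apply Theorem \ref{th:stab} with
\[
F=\chi f,\qquad V=\chi v,\qquad G=\chi g,\qquad\Pi=\chi\psi,\qquad\delta=\frac{R}{2(q+1)}.
\]
These functions are analytic in $|z|\le R$. By Lemma \ref{lem:id}(i) we may take $N=q-1-k+s$, and (A3) gives $\Lambda=\frac12$. Since $\rho/\delta=2q$ and $2k\le q$,
\begin{equation}\label{eq:key}
|\omega(z)V(z)^2|\le12(q+1)^2\,\|F\|_\infty\|G\|_\infty\,b(z),\qquad|z|\le\rho .
\end{equation}

Fix $0<\eta<1$. On $|z|=R$ we have $\mathbb{E}|f(z)|^2\le K^2$ and (\ref{eq:upper}). By Markov's inequality, with probability at least $1-\eta/2$ the mean values of $|f|^2$ and $|g/a|^2$ over this circle are at most $4K^2/\eta$ and $4(q+1)\kappa^2/\eta$. For $\Phi$ analytic in $|z|\le R$ and $|z|\le\rho+\delta$, the value $|\Phi(z)|^2$ is at most $(1-|z|^2/R^2)^{-1}\le2(q+1)$ times the mean of $|\Phi|^2$ over the circle. So with probability at least $1-\eta/2$,
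\begin{equation}\label{eq:sup}
\|F\|_\infty\le XK\sqrt{8(q+1)/\eta},\qquad\|G\|_\infty\le X\kappa a\,(q+1)\sqrt{8/\eta}.
\end{equation}
By (\ref{eq:lower}), at any fixed $z$ with $|z|\le R$ that is not an eigenvalue, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:point}
|g(z)|\ge\frac{a\sqrt\eta}{2\kappa(q+1)^{5/2}}.
\end{equation}
Combining (\ref{eq:err}) with (\ref{eq:key})--(\ref{eq:point}) proves our first convergence result.

\begin{theorem}\label{th:interp}
Assume {\rm (A1)--(A3)}, and fix a point $z$ with $|z|\le\rho$ that is not an eigenvalue. With probability at least $1-\eta$,
\[
\Big|f(z)-\frac{\psi(z)}{\varphi(z)}\Big|\le{\cal E}(z):=\frac{192\,(q+1)^6K\kappa^2}{\eta^{3/2}}\,\frac{X^2}{|\chi(z)|^2}\,b(z).
\]
\end{theorem}

We turn to the eigenvalues. Let $\lambda$ be a zero of $\chi$ of order $m$. Choose $D>0$ so that the disk $\Delta=\{|z-\lambda|\le D\}$ lies in $|z|\le\rho$ and contains no other zero of $\chi$. Define
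\[
\beta=\max_{z\in\Delta}\frac{X\,|z-\lambda|^m}{D^m|\chi(z)|}\ge1,\qquad\nu=\max\Big\{1,\frac{KD^m}{\|\bx_\lambda\|}\Big\}.
\]
Here $\beta$ measures the separation of $\lambda$ from the other enclosed poles, and $\nu$ measures how weakly $\lambda$ is represented in $\by$. Put
\[
L=\frac{6\beta\nu\kappa^2(q+1)^4}{\eta},\qquad\tau=\frac1{64L^2},\qquad\varepsilon=12(q+1)^2\max_{z\in\Delta}b(z).
\]
For the trapezoidal rule, in the setting of Lemma \ref{lem:nodes}(a) and with $\Delta$ in the closed unit disk, $\varepsilon\le96(q+1)^2R^{-q}$. Thus $\varepsilon$ decays exponentially in $q$, while $L$ grows polynomially.

\begin{theorem}\label{th:main}
Assume {\rm (A1)--(A3)} and $16L^2\varepsilon\le\tau^m$. With probability at least $1-\eta$, the following hold.

{\rm (i)} The disk $|z-\lambda|\le D\tau$ contains exactly $m$ Ritz values $\theta_1,\dots,\theta_m$, counted with multiplicity. They satisfy
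\[
|\theta_i-\lambda|\le D\,(16L^2\varepsilon)^{1/m},\qquad\Big|\sum_{i=1}^m(\theta_i-\lambda)\Big|\le16DL^2\tau^{1-m}\varepsilon .
\]

{\rm (ii)} If $m=1$ and $\theta=\theta_1$, there is a scalar $\alpha$ with
\[
\|\alpha\,\bu(\varphi_\theta^2)-\bx_\lambda\|\le L^{10}\varepsilon\,\|\bx_\lambda\| .
\]

{\rm (iii)} If $m=1$, then $|c_\theta-\br^*\bx_\lambda|\le L^6\varepsilon\,|\br^*\bx_\lambda|$ and $|\br^*\bx_\lambda|\ge\frac12\sqrt\eta\,\|\bx_\lambda\|$.
\end{theorem}

\begin{proof}
Use the variable $t=(z-\lambda)/D$, so that $|\chi|\ge(X/\beta)|t|^m$ on $\Delta$. Fix a point $z_*=\lambda+Dt_*$ with $|t_*|=\tau$ that is not an eigenvalue. With probability at least $1-\eta$ we have (\ref{eq:sup}), (\ref{eq:point}) at $z_*$, and $|\br^*\bx_\lambda|\ge\frac12\sqrt\eta\,\|\bx_\lambda\|$. The rest of the proof is deterministic.

\emph{Part} (i). Regard
\[
\widehat F=\frac F{\|F\|_\infty},\quad\widehat G=\frac G{\|G\|_\infty},\quad Y=\frac{\omega V^2}{\|F\|_\infty\|G\|_\infty},\quad Z=\frac{\chi\psi V}{\|F\|_\infty\|G\|_\infty}
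\]
as functions of $t$. Then $\widehat F\widehat G=Z+Y$. On $|t|\le1$ we have $|\widehat F|,|\widehat G|\le1$, and $|Y|\le\varepsilon$ by (\ref{eq:key}). Since $|F(\lambda)|\ge X|\br^*\bx_\lambda|/(\beta D^m)$ and $|G(z_*)|\ge(X/\beta)\tau^m|g(z_*)|$, the definition of $L$ gives
\[
|\widehat F(0)|\ge1/L,\qquad|\widehat G(t_*)|\ge\tau^m/L .
\]
By the Schwarz lemma, $|\widehat F(t)-\widehat F(0)|\le2|t|$. Hence
\begin{equation}\label{eq:Fflat}
\tfrac12|\widehat F(0)|\le|\widehat F(t)|\le\tfrac32|\widehat F(0)|\qquad\mbox{for }|t|\le\tau .
\end{equation}

Because $Z$ contains the factor $\chi$, we can write $Z=t^mZ_1$ with $Z_1$ analytic and $|Z_1|\le1+\varepsilon\le2$ on $|t|\le1$. At $t_*$,
\[
|Z_1(t_*)|\ge\frac1{2L^2}-\frac{\varepsilon}{\tau^m}\ge\frac1{4L^2}.
\]
The Schwarz lemma gives $|Z_1(t)-Z_1(t_*)|\le8\tau=1/(8L^2)$ for $|t|\le\tau$. Therefore
\begin{equation}\label{eq:Z}
|Z(t)|\ge|t|^m/(8L^2)\qquad\mbox{for }|t|\le\tau ,
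\end{equation}
and $Z_1$ has no zero in this disk. Neither does its factor $V$.

Let $t_0=(16L^2\varepsilon)^{1/m}\le\tau$. By (\ref{eq:Z}), $|Y|\le|Z|/2$ for $t_0\le|t|\le\tau$. By Rouch\'e's theorem, $\widehat F\widehat G$ has exactly $m$ zeros in $|t|\le\tau$, and they lie in $|t|<t_0$. Since $G=\varphi V$, and since $F$ and $V$ do not vanish there, these are precisely the zeros of $\varphi$. The argument principle and integration by parts give
\[
\sum_i(\theta_i-\lambda)=-\frac{D}{2\pi\sqrt{-1}}\oint_{|t|=\tau}\log\Big(1+\frac YZ\Big)\,dt .
\]
The integrand is at most $2|Y/Z|\le16L^2\varepsilon\tau^{-m}$ in modulus. This proves (i). For $m=1$ we also record that
\begin{equation}\label{eq:Gcirc}
|\widehat G|\ge|\widehat F\widehat G|\ge\tau/(16L^2)\qquad\mbox{on }|t|=\tau .
\end{equation}

\emph{Part} (ii). By (\ref{eq:defs}), $\varphi^2T\by-\omega\bh$ is a vector polynomial of degree below $q$. Hence
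\[
\frac{\varphi_\theta^2\,T\by}{\omega}-\frac{\bh}{(z-\theta)^2}
\]
is $O(z^{-3})$ at infinity and has poles only at the nodes and at $\theta$. Its residues at the nodes, at $\theta$ and at $\lambda$ therefore sum to zero. This gives
\begin{equation}\label{eq:vec}
\bu(\varphi_\theta^2)=-\frac{\varphi_\theta(\lambda)^2}{\omega(\lambda)}\,\bx_\lambda+\frac1{2\pi\sqrt{-1}}\oint_{\partial\Delta}\frac{\bh(z)}{(z-\theta)^2}\,dz .
\end{equation}
By (\ref{eq:flat}) and the maximum principle for $\chi\bh$, we have $\|\bh\|\le\beta\kappa a$ on $\partial\Delta$. Also $|z-\theta|\ge D/2$ there. So the last term of (\ref{eq:vec}) has norm at most $4\beta\kappa a/D$.

The function $\varphi_\theta V=G/(z-\theta)$ has no zero in $|t|\le\tau$. By (\ref{eq:Gcirc}) and the minimum principle, $|\varphi_\theta(\lambda)V(\lambda)|\ge\|G\|_\infty/(32L^2D)$. Therefore
\[
\Big|\frac{\varphi_\theta(\lambda)^2}{\omega(\lambda)}\Big|=\frac{|\varphi_\theta(\lambda)V(\lambda)|^2}{|\omega(\lambda)V(\lambda)^2|}\ge\frac{\|G\|_\infty}{2^{10}L^4D^2\varepsilon\,\|F\|_\infty}.
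\]
From $\|G\|_\infty\ge|G(z_*)|$, (\ref{eq:sup}) and (\ref{eq:point}) we get $\|G\|_\infty/\|F\|_\infty\ge\tau a\kappa\nu/(KL)$. Moreover, $\|\bx_\lambda\|\ge KD/\nu$. So the first term on the right of (\ref{eq:vec}) has norm at least $\tau a\kappa/(2^{10}L^5D\varepsilon)$. The ratio of the two norms is at most $2^{18}\beta L^7\varepsilon$. This is at most $L^{10}\varepsilon$, because $L\ge486\beta$.

\emph{Part} (iii). The residue of $f$ at $\lambda$ is $\br^*\bx_\lambda$. So $\br^*\bx_\lambda-c_\theta$ is the integral of $(f-\psi/\varphi)/(2\pi\sqrt{-1})$ over $|z-\lambda|=D\tau$. On this circle, (\ref{eq:err}) and (\ref{eq:Gcirc}) give
\[
|f-\psi/\varphi|=|f|\,|Y/(\widehat F\widehat G)|\le16L^2\varepsilon|f|/\tau .
\]
By (\ref{eq:Fflat}) and Cauchy's estimate $|\chi'(\lambda)|\le X/D$, we have $|f|\le3\beta|\br^*\bx_\lambda|/(2D\tau)$ there. The relative error is thus at most $24\beta L^2\varepsilon/\tau\le L^6\varepsilon$.
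\end{proof}

\subsection{Spurious eigenvalues}
We now show that few of the surplus Ritz values enter the region of interest, and that those which do can be recognized. The area argument in part (ii) is modeled on the one used for eigenvalue condition numbers in \cite{BKMS}.

\begin{theorem}\label{th:spur}
Assume {\rm (A1)} and {\rm (A2)}.

{\rm (i)} For $0<R_0<R$, the expected number of Ritz values in $|z|\le R_0$ is at most
\[
s+\frac{3\log(2k+1)+2\log\kappa+\frac12}{\log(R/R_0)} .
\]

{\rm (ii)} Assume also {\rm (A3)}. With probability at least $1-\eta$, every Ritz value $\theta$ with $|\theta|<\rho$ and $\chi(\theta)\ne0$ is simple and satisfies $|c_\theta|\le R\,{\cal E}(\theta)$, where ${\cal E}$ is defined in Theorem {\rm \ref{th:interp}}.
\end{theorem}

\begin{proof}
Let $d=2k+1$, and let $N_0$ be the number of Ritz values in $|z|\le R_0$. Each is a zero of $G=\varphi V$, and $\chi$ has $s$ zeros. Jensen's formula for $g=G/\chi$ gives
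\[
(N_0-s)\log\frac R{R_0}\le\frac1{2\pi}\int_0^{2\pi}\Big(\log\frac{|g(Re^{\sqrt{-1}x})|}{a}+\log\frac a{|g(R_0e^{\sqrt{-1}x})|}\Big)dx .
\]
By (\ref{eq:upper}), the first logarithm has expectation at most $\frac12\log(d\kappa^2)$. Integrating the tail bound (\ref{eq:lower}) shows that, for all but finitely many $x$, the second has expectation at most $\log(d^{5/2}\kappa)+\frac12$. This proves (i).

For (ii), let $S_\gamma$ be the area of the set $\{|z|<\rho:\ |g(z)|<\gamma a\}$. By (\ref{eq:lower}), $\mathbb{E}S_\gamma\le\pi R^2d^5\kappa^2\gamma^2$. On the other hand,
\[
\liminf_{\gamma\to0}\frac{S_\gamma}{\pi\gamma^2}\ge\sum_{g(\zeta)=0,\ |\zeta|<\rho}\frac{a^2}{|g'(\zeta)|^2},
\]
where the sum is infinite if a zero is multiple. By Fatou's lemma, the sum has expectation at most $R^2d^5\kappa^2$. So with probability at least $1-\eta/4$, all these zeros are simple and satisfy
\begin{equation}\label{eq:gprime}
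|g'(\zeta)|\ge\frac{a\sqrt\eta}{2R\kappa(q+1)^{5/2}}.
\end{equation}
A Ritz value $\theta$ as in the statement is one of these zeros, and it is therefore simple. There $\psi=-\omega v$ and $g'=\varphi'v$, so that $c_\theta=-\omega V^2/(\chi^2g')$ at $\theta$. Now use (\ref{eq:key}), (\ref{eq:sup}) and (\ref{eq:gprime}).
\end{proof}

\begin{corollary}\label{cor}
Use the trapezoidal rule on $\Gamma$ and ${\tt tol}=1/q$. Let $R>1$, and suppose that the zeros of $\chi$ are simple and that none lies on $\Gamma$. There are $q_0$ and $C$, depending only on $R$, $K$, $\chi$, $\eta$ and the norms $\|\bx_\lambda\|$, with the following property. If $q\ge q_0$, $s\le k\le q/2$, and {\rm (A1)} and {\rm (A2)} hold, then with probability at least $1-\eta$ Algorithm {\rm \ref{alg}} returns one pair $(\theta,\hat\bx)$ for each zero $\lambda$ of $\chi$ inside $\Gamma$ and no other pair, and
\[
|\theta-\lambda|\le Cq^{10}R^{-q},\qquad\sin\angle(\hat\bx,\bx_\lambda)\le Cq^{42}R^{-q}.
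\]
\end{corollary}

\begin{proof}
For large $q$, Lemma \ref{lem:nodes}(a) gives (A3). For each $\lambda$ inside $\Gamma$ fix an admissible disk $\Delta$ inside $\Gamma$, with these disks disjoint. Apply Theorem \ref{th:main} to each $\lambda$, and Theorem \ref{th:spur}(ii), with $\eta/(s+1)$ in place of $\eta$. Then $L=O(q^4)$ and $\varepsilon=O(q^2R^{-q})$, so the hypothesis of Theorem \ref{th:main} holds for large $q$. Each $\lambda$ has exactly one Ritz value within distance $D\tau$. It has the stated accuracy, and its weight exceeds $1/q$.

Conversely, a Ritz value $\theta$ inside $\Gamma$ with $|c_\theta|\ge1/q$ satisfies $|\chi(\theta)|^2=O(q^7R^{-q})$. It is therefore exponentially close to a zero $\lambda$ of $\chi$, and for large $q$ this zero lies inside $\Gamma$. Since $1/\tau=O(q^8)$, it is the Ritz value already found for $\lambda$.
\end{proof}

\section{Examples}
The first two examples are solved in closed form. They show that the theory fails for a deterministic left vector and that the rate is sharp. The third applies the theory to the Lanczos method.

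\subsection{Failure of a deterministic left vector}
Let $\sigma>1$ and $q=2k$. Let $P$ be the cyclic shift of order $q$, with $P\be_j=\be_{j+1}$ and indices taken modulo $q$. Take the trapezoidal rule and
\[
A=\begin{bmatrix}0&0\\0&\sigma P\end{bmatrix},\quad B=I,\quad\by=\frac1{\sqrt2}\begin{bmatrix}1\\ \be_0\end{bmatrix},\quad\br=\sqrt2\begin{bmatrix}1\\ \be_k\end{bmatrix}.
\]
The matrix is normal. Its only eigenvalue inside $\Gamma$ is $0$, and the others have modulus $\sigma$. Both $\by$ and $\br$ make an angle of $45$ degrees with the wanted eigenvector. We find
\[
f(z)=\frac1z+\frac{\sigma^kz^{q-1-k}}{z^q-\sigma^q}.
\]
Hence $\mu_0=1$, $\mu_k=c:=\sigma^k/(1-\sigma^q)$, and the other moments of index below $q$ vanish. The matrix $H$ is nonsingular, and (\ref{eq:orth}) shows that $\varphi$ is a multiple of $z^k-c$. Every Ritz value has modulus $|c|^{1/k}>1/\sigma$, however large $q$ is.

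Now keep $A$ and $\by$, and make $\br$ Gaussian. Assumption (A2) holds because $\by$ is a cyclic vector of $A$. For any fixed $1<R<\sigma$ we have $\chi=z$, and $K$ and $\|\bx_0\|$ do not depend on $q$. By Corollary \ref{cor}, for large $q$ and with probability at least $1-\eta$, the algorithm returns a single eigenvalue, of modulus $O(q^{10}R^{-q})$.

\subsection{Sharpness of the rate}
Take $A={\rm diag}(0,\sigma)$, $B=I$, $\by=(1,1)^T/\sqrt2$, $k=1$ and the trapezoidal rule. The Ritz value is
\[
\theta=\frac{\mu_1}{\mu_0}=\frac{\sigma\bar r_2}{(1-\sigma^q)\bar r_1+\bar r_2},
\]
which is typically of size $\sigma^{1-q}$. With $R=q\sigma/(q+1)$ we have $K=O(q)$, and Theorem \ref{th:main} gives $\sigma^{-q}$ up to a polynomial factor.

\subsection{The two-sided Lanczos method}
Let $W$ be a square matrix with no eigenvalue of modulus $\sigma>0$. Take $A=I$, $B=W$, $R=1/\sigma$, $q=2k$, and all nodes equal to $0$. Then $\mu_i=-\br^*W^{2k-i}\by$, and
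\[
\varphi(z)=\pm\det\big(\br^*W^i(zW-I)W^j\,W\by\big)_{i,j=0}^{k-1}.
\]
The reciprocals of the zeros of $\varphi$ are the nonzero Ritz values after $k$ steps of the two-sided Lanczos method for $W$, started from $W\by$ and $\br$. Assumption (A2) says that $W^k\by,\dots,W^{2k}\by$ are independent. By Lemma \ref{lem:nodes}(b), (A3) holds once $k$ is at least the number of eigenvalues outside the circle of radius $\sigma$.

Let $\mu$ be such an eigenvalue, and let $\lambda=1/\mu$ be a pole of $T\by$ of order $m$. Choose $D=|\lambda|/q$. For large $k$ this is admissible, $L$ grows polynomially, and $\varepsilon\le12e^2(q+1)^2(\sigma/|\mu|)^{2k}$. Under (A2), and for $k$ large enough, Theorem \ref{th:main} shows that with probability at least $1-\eta$ there are $m$ Lanczos Ritz values within distance
\[
\Big({\rm poly}(k/\eta)\,(\sigma/|\mu|)^{2k}\Big)^{1/m}
\]
of $\mu$. Neither the size of $W$ nor the conditioning of its eigenvectors enters, except through $K$ and $\|\bx_\lambda\|$.

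\section{Conclusions}
We have shown that one complex Gaussian vector generates an adequate left subspace for a contour-integral eigensolver. Under (A1)--(A3), and for enough nodes, the SS method attains the classical rate with high probability at any order from $s$ to $q/2$, up to a polynomial factor. This holds for arbitrary regular pencils. When the enclosed poles are simple and avoid the contour, the spurious Ritz values can be removed by their weights.

The results have several limits. They assume exact arithmetic and say nothing about rounding errors in the Hankel pencil. The constant $\beta$ can grow exponentially with $s$, and the powers of $q$ have not been optimized. One starting vector yields only one eigenvector for each eigenvalue, and the eigenvector bound is proved only for simple poles. Block versions of the method are not covered, since Theorem \ref{th:stab} is a scalar inequality.

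\end{document}
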